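# Feasible Sets with Alternating Quantifiers: Stability Is Characterized for Two Blocks and Undecidable for Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study compact feasible sets defined by equations $H(x)=0$ and by an inequality $G(x,y_1,\dots,y_k)\ge 0$ preceded by $k$ alternating quantifiers. The data are of class $C^1$, and each $y_j$ ranges over a compact manifold with corners. Such a set is called stable if its homeomorphism type survives all small $C^1$-perturbations of $(H,G)$. For a single universal quantifier, stability is known to be equivalent to the extended Mangasarian–Fromovitz constraint qualification. We determine how far this equivalence reaches. For every $k$, a quantified version of the condition (QMFCQ) holds generically and implies stability. For $k\le2$, which covers generalized semi-infinite optimization, it is also necessary. For $k\ge3$, no decidable criterion exists: for each fixed number $n\ge14$ of variables $x$, stability is undecidable, even if there are no equations, $G$ is a cubic polynomial, and the index sets are polytopes (of unrestricted dimension).

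**Key Words.** Semi-infinite optimization, alternating quantifiers, topological stability, constraint qualifications, undecidability.

## 1. Introduction

If a decision $x$ is followed by uncertain events and corrective actions, its feasibility is expressed by a string of quantifiers. This paper deals with the resulting sets,

$$M[H,G]=\{x\in\mathbb R^n\mid H(x)=0,\ \ \mathsf Q_1y_1\in Y_1\cdots\mathsf Q_ky_k\in Y_k:\ G(x,y_1,\dots,y_k)\ge0\}.\tag{1}$$

Here, the quantifiers $\mathsf Q_j\in\{\forall,\exists\}$ alternate, the index sets $Y_j\subset\mathbb R^{r_j}$ are compact, and $H:\mathbb R^n\to\mathbb R^m$, $m<n$, and $G$ are of class $C^1$.

The prefix $\forall$ gives semi-infinite optimization. The prefix $\forall\exists$ with finite $Y_2$ gives, generically, the closure of the feasible set in generalized semi-infinite optimization (Refs. 3 and 4). The prefix $\forall\exists\forall$ with finite $Y_3$ asks that every scenario admit a recourse satisfying all constraints, as in flexibility analysis and adjustable robust optimization (Refs. 5 and 6).

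We ask when the homeomorphism type of (1) is insensitive to errors in the data. For compact sets with the prefix $\forall$ and $H\in C^2$, Jongen, Twilt, and Weber (Ref. 1) proved that this happens exactly when the extended Mangasarian–Fromovitz constraint qualification (EMFCQ) holds. The case of finitely many inequalities is due to Guddat, Jongen, and Rückmann (Ref. 2). Thus a global topological property, involving all perturbations, can be read off from gradients at single points.

Our main result is that, for compact feasible sets, such a characterization exists for two quantifier blocks and cannot exist for three. We introduce a first-order condition, QMFCQ, which is generic and sufficient for stability for every $k$. For $k\le2$, it is necessary as well. For $k=3$, we turn any finite simplicial complex into a problem with polynomial data which is stable if and only if the complex is contractible. By a theorem of Novikov, stability is then undecidable. This excludes every criterion that could be checked algorithmically from the data, whatever order of derivatives it uses.

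The closest earlier work concerns two blocks. Guerra-Vázquez, Jongen, and Shikhman (Refs. 3 and 4) introduced the symmetric Mangasarian–Fromovitz constraint qualification (Sym-MFCQ) for generalized semi-infinite problems. They showed that it is open and generic, and that it makes the closure of the feasible set a Lipschitzian manifold. Our condition extends theirs, and our sufficiency proof follows the flow method of Refs. 1 and 2. We know of no earlier proof that Sym-MFCQ is necessary for stability. The corresponding critical point theory is in Ref. 7, and generic germs of maximum and minimax functions were classified topologically by Matov (Ref. 8). Our use of Sard's theorem extends to several blocks an argument known for one block (cf. Ref. 9).

It is also known that complicated complexes arise from min–max expressions in which the same function occurs repeatedly (Ref. 10). This does not settle our question, because in (1) each occurrence can be perturbed separately. The main task in the case $k=3$ is to build a singular point which has a prescribed topology and whose $C^1$-perturbations can all be listed.

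Section 2 gives the definitions and the theorems. The proofs, with the lemmas they need, are in Section 3.

## 2. Definitions and Main Results

Throughout, each $Y_j$ is nonempty and compact. Near each of its points, it is described by finitely many $C^\infty$ equations and inequalities with linearly independent active gradients. Finite sets, cubes, simplices, and their products and disjoint unions are admitted. Put $Y=Y_1\times\dots\times Y_k$. Let $T_j(y)$ be the tangent cone of $Y_j$ at $y$, and let

$$T_j^*(y)=\{b\mid b\eta\ge0\text{ for all }\eta\in T_j(y)\}.$$

The mapping $T_j^*$ has a closed graph. The set $Y_j$ is partitioned into finitely many smooth manifolds, its faces. If $m=0$, we write $M[G]$.

Put $\sigma_j=1$ if $\mathsf Q_j=\forall$, and $\sigma_j=-1$ otherwise. The marginal functions are defined by $\phi_k=G$ and, for $p=(x,y_1,\dots,y_{j-1})$,

$$\phi_{j-1}(p)=\sigma_j\min_{y\in Y_j}\sigma_j\phi_j(p,y).\tag{2}$$

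Let $S_j(p)$ be the set of optimal $y$ in (2), and write $\phi_G=\phi_0$. Then $M[H,G]=\{H=0,\ \phi_G\ge0\}$. In the same order, we define sets of gradients by $\Lambda_k=\{DG\}$ and

$$\Lambda_{j-1}(p)=\operatorname{conv}\{a\mid (a,b)\in\Lambda_j(p,y)\text{ for some }y\in S_j(p)\text{ and }b\in\sigma_jT_j^*(y)\}.\tag{3}$$

We write $\Lambda_G=\Lambda_0$.

**Definition 2.1.** The quantified Mangasarian–Fromovitz constraint qualification (QMFCQ) holds at $\bar x\in M[H,G]$ if:

(QMFCQ1) $\operatorname{rank}DH(\bar x)=m$;

(QMFCQ2) in case $\phi_G(\bar x)=0$, some $\xi\in\operatorname{Ker}DH(\bar x)$ satisfies $a\xi>0$ for all $a\in\Lambda_G(\bar x)$.

For the prefix $\forall$, the condition on $b$ in (3) is automatic, and we recover EMFCQ. For the prefix $\forall\exists$ with $m=0$, $Y_2$ finite, and $S_1(\bar x)$ in the interior of $Y_1$, we recover Sym-MFCQ.

**Example 2.1.** For $\phi_G(x)=\min_{|y|\le1}\max\{3x+y,\,-x-y\}$, the active $x$-derivatives at $x=0$ are $3$ and $-1$. Their convex hull contains $0$. However, (3) retains only the combination whose $y$-derivative vanishes, so $\Lambda_G(0)=\{1\}$. Indeed, $\phi_G(x)=x$ near $0$.

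The space of $C^1$-pairs $(H,G)$ carries the strong (Whitney) topology $C^1_s$; see Ref. 11.

**Definition 2.2.** The set $M[H,G]$ is stable if $M[\tilde H,\tilde G]$ is homeomorphic with it for all $(\tilde H,\tilde G)$ in some $C_s^1$-neighborhood of $(H,G)$.

**Theorem 2.1. Manifold and Genericity Theorem.** Let $k$ be arbitrary.

(a) If $M[H,G]$ is compact and QMFCQ holds at all its points, then it is stable. Moreover, it is a Lipschitzian manifold of dimension $n-m$ with boundary $\{H=0,\ \phi_G=0\}$.

(b) The pairs with compact feasible set form a $C^1_s$-open set. In it, the pairs satisfying QMFCQ at all feasible points are open and dense.

**Theorem 2.2. Stability Theorem.** Let $k\le2$, and let $M[H,G]$ be compact. Then $M[H,G]$ is stable if and only if QMFCQ holds at all its points.

The feasible set of a generalized semi-infinite problem with $C^1$-data $g_0,\dots,g_s$ is

$$M_{\rm GSIP}=\{x\mid g_0(x,y)\ge0\text{ for all }y\in Y_1\text{ with }g_1(x,y)\le0,\dots,g_s(x,y)\le0\}.$$

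It need not be closed. With $G(x,y,l)=g_l(x,y)$, $Y_2=\{0,\dots,s\}$, and the prefix $\forall\exists$, we have

$$\{\phi_G>0\}\subset M_{\rm GSIP}\subset M[G].\tag{4}$$

**Corollary 2.1.** Let the set $M[G]$ in (4) be compact. The closure of $M_{\rm GSIP}$ keeps its homeomorphism type under all small $C^1_s$-perturbations of $g_0,\dots,g_s$ if and only if QMFCQ holds on $M[G]$.

A third block changes the situation.

**Theorem 2.3. Realization Theorem.** Let $\ell\ge2$ and $n\ge2\ell+4$, and let the prefix be $\forall\exists\forall$ or $\exists\forall\exists$. From a nonempty finite simplicial complex $K$ of dimension at most $\ell$, one can compute rational polytopes $Y_1,Y_2,Y_3$ (products of cubes and simplices) and a rational polynomial $G$ of degree at most three such that $M[G]\subset\mathbb R^n$ is compact and

$$M[G]\text{ is stable}\iff K\text{ is contractible}.$$

The same holds with $Y_3$ replaced by its finite set of vertices.

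**Theorem 2.4. Decision Theorem.** Consider compact sets (1) for which $H$, $G$, and the index sets are given by polynomials with rational coefficients.

(a) For $k\le2$, stability is decidable.

(b) For each alternating prefix of length $k\ge3$ and each fixed $n\ge14$, stability is undecidable. This remains true if $m=0$, $\deg G\le3$, and the index sets are polytopes.

In (b), the dimensions of the index sets belong to the input. We do not claim that the bound $14$ is optimal. Since QMFCQ is decidable for every $k$, part (b) also shows that there are stable compact sets with $k=3$ which violate it.

## 3. Lemmas and Proofs of the Theorems

Perturbations of $G$ are tacitly multiplied by a fixed cutoff function which equals one for $y$ near $Y$. Thus a $C^1$-small perturbation, confined to $x$ in a fixed compact set, is $C^1_s$-small. Replacing $G$ by $-G$ and reversing all quantifiers changes the signs of $\phi_j$ and $\Lambda_j$. The symbol $\partial$ applied to a function denotes the Clarke subdifferential (Ref. 12).

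**Lemma 3.1.**

(i) Let $p^\nu\to p$. Let $G^\nu-G$ and its derivative tend to zero uniformly on $\{p^\nu\}\times Y_{j+1}\times\dots\times Y_k$. Then $\phi_j^\nu(p^\nu)\to\phi_j(p)$. Every sequence $a^\nu\in\Lambda_j^\nu(p^\nu)$ is bounded, and its accumulation points lie in $\Lambda_j(p)$.

(ii) The function $\phi_j$ is locally Lipschitz, $\Lambda_j(p)$ is compact and convex, and $\partial\phi_j(p)\subset\Lambda_j(p)$.

**Proof.** We use descending induction; the case $j=k$ is clear.

(i) The functions $\phi_j^\nu(p^\nu,\cdot)$ converge uniformly on $Y_j$. Hence their optimal values converge, and limits of optimal points are optimal. By Carathéodory's theorem, $a^\nu\in\Lambda^\nu_{j-1}(p^\nu)$ is a convex combination of a fixed number of the vectors in (3). Pass to a subsequence along which the weights, the points $y$, and the pairs $(a,b)$ converge. The induction hypothesis and the closed graph of $T_j^*$ give the assertion.

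(ii) Lipschitz continuity is clear, and compactness follows from (i). We may assume $\sigma_j=1$. Let $\phi_{j-1}$ be differentiable at $p$, and let $y\in S_j(p)$. The function $\phi_j-\phi_{j-1}$ is nonnegative when its last argument lies in $Y_j$, and it vanishes at $(p,y)$. Therefore,

$$\max\{ah+b\eta\mid(a,b)\in\partial\phi_j(p,y)\}\ge D\phi_{j-1}(p)h\qquad\text{for all }h\text{ and all }\eta\in T_j(y).$$

By separation, $(D\phi_{j-1}(p),b)\in\partial\phi_j(p,y)$ for some $b\in T_j^*(y)$. Hence $D\phi_{j-1}(p)\in\Lambda_{j-1}(p)$. Now take limits, using (i), and convex hulls. □

In particular, $\phi_G$ increases at rate at least $c$ along a $C^1$-curve $x(t)$ if $a\dot x(t)\ge c$ for all $a\in\Lambda_G(x(t))$.

**Remark 3.1.** Unfolding (3) represents each $a\in\Lambda_G(x)$ by a finite rooted tree of height $k$. Every node $v$ on level $j$ carries a point $y_v\in Y_j$. The path to a leaf $l$ is a sequence $y^l\in Y$ of optimal choices. The leaves have weights $\mu_l>0$ with sum one, and

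$$G(x,y^l)=\phi_G(x),\qquad a=\sum_l\mu_lD_xG(x,y^l),\qquad \sum_{l\text{ below }v}\mu_lD_{y_j}G(x,y^l)\in\sigma_jT_j^*(y_v).\tag{5}$$

**Lemma 3.2.** Let $\xi$ be a complete smooth vector field on a manifold $X$. Let $f_0,f_1$ be continuous functions on $X$, and let $\delta,c>0$. Suppose that:

(i) $f_0$ increases along $\xi$ at rate at least $c$ where $|f_0|<2\delta$;

(ii) $f_0f_1>0$ where $|f_0|\ge\delta$;

(iii) $f_1$ increases strictly along $\xi$ where $|f_0|\le\delta$.

Then the band $\{|f_0|\le\delta\}$ is homeomorphic with $f_0^{-1}(0)\times[-\delta,\delta]$, the second coordinate being $f_0$. Moreover, a homeomorphism of $X$ maps $\{f_0\ge0\}$ onto $\{f_1\ge0\}$ and moves each point along its trajectory for a time at most $2\delta/c$.

**Proof.** A trajectory that meets the band crosses it upward in time at most $2\delta/c$, and cannot return. It meets each level of the band once, at a time depending continuously on the initial point and the level. This gives the product structure.

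On each segment $\{x\}\times[-\delta,\delta]$, the function $f_1$ has exactly one zero $\theta(x)\in(-\delta,\delta)$, and $\theta$ is continuous. Map the segment to itself by the piecewise linear map which fixes the endpoints and sends $0$ to $\theta(x)$. Extend by the identity. □

**Lemma 3.3.** Let $M=M[H,G]$ be compact and satisfy QMFCQ, and let $U$ be a bounded open neighborhood of $M$. If $(\tilde H,\tilde G)$ is sufficiently $C^1$-close to $(H,G)$ on $\bar U\times Y$, and if $\tilde M=M[\tilde H,\tilde G]\subset U$, then $\tilde M$ satisfies QMFCQ and is homeomorphic with $M$.

**Proof.** By compactness, $\tilde M$ lies in any prescribed neighborhood of $M$ once the data are close enough. So QMFCQ persists by Lemma 3.1(i).

Choose a smooth $n\times m$ matrix function $R$ such that $DH(x)R(x)$ is invertible on a compact neighborhood $V\subset U$ of $M$. For $x\in V$, the equation

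$$\tilde H(x+R(x)t)=H(x)$$

has a unique small solution $t(x)$. By the implicit function theorem, $t$ is of class $C^1$, and its $C^1$-norm tends to zero as $\tilde H\to H$. Let $\chi$ be a cutoff function supported in the interior of $V$ and equal to one on an open set $V'\supset M$. Then $x\mapsto x+\chi(x)R(x)t(x)$ is a diffeomorphism of $\mathbb R^n$ which is $C^1$-close to the identity. After composing the data with it, we may assume that $\tilde H=H$ on $V'$ and $\tilde M\subset V'$.

Give the $C^1$-manifold $X=H^{-1}(0)\cap V'$ a compatible smooth structure (Ref. 11). The zero set of $\phi_G$ on $X$ is compact. By QMFCQ2, Lemma 3.1(i), and a partition of unity, there are a compactly supported smooth field $\xi$ on $X$ and $\delta,c>0$ such that

$$a\xi(x)\ge2c\qquad\text{for }a\in\Lambda_G(x),\ x\in X,\ |\phi_G(x)|\le2\delta.$$

For $\tilde G$ close to $G$, the same inequality holds for $\Lambda_{\tilde G}$ with $c$ in place of $2c$, and $|\phi_{\tilde G}-\phi_G|<\delta$ on $X$. Apply Lemma 3.2 with $f_0=\phi_G$ and $f_1=\phi_{\tilde G}$. □

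**Proof of Theorem 2.1.**

*Part (a).* The continuous function $\max\{\|H\|,-\phi_G\}$ is positive outside $M[H,G]$. Hence the inclusion $\tilde M\subset U$ holds on a $C^1_s$-neighborhood of $(H,G)$, and Lemma 3.3 gives stability.

Near a feasible point, choose $C^1$-coordinates which include the components of $H$. If $\phi_G$ vanishes at the point, let the vector $\xi$ of QMFCQ2 be the direction of one further coordinate. By Lemma 3.1, $\phi_G$ increases at a positive rate in that coordinate. Replacing the coordinate by $\phi_G$ gives a bi-Lipschitz chart in which the feasible set is a half-space of dimension $n-m$.

*Part (b).* Both openness statements follow from the above. For density, we may assume that $H,G$ are smooth and that $0$ is a regular value of $H$ (Ref. 11).

Suppose that $x\in H^{-1}(0)$ and that some $a\in\Lambda_G(x)$ vanishes on $\operatorname{Ker}DH(x)$. Represent $a$ as in Remark 3.1. Regard

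$$\sum_l\mu_lG(x,y^l)$$

as a smooth function of $(x,(y_v),\mu)$ on the product of $H^{-1}(0)$, the faces containing the points $y_v$, and the open simplex. The three relations in (5) show that its derivatives with respect to $\mu$, $x$, and $y_v$ vanish. So $\phi_G(x)$ is a critical value of this function.

There are only countably many trees and choices of faces. By Sard's theorem, there are arbitrarily small numbers $c$ which are critical for none of these functions. Subtract $c\chi(x)$ from $G$, where $\chi$ is a cutoff function equal to one on $U$. By separation, the new pair satisfies QMFCQ. □

For necessity, we replace a violation of QMFCQ2 by a convex local model.

**Lemma 3.4.** Let the prefix be $\forall\exists$, and let $\phi_G(0)=0$. Suppose that some element of $\Lambda_G(0)$ vanishes on a linear subspace $E$. Then every $C^1_s$-neighborhood of $G$ contains a $\tilde G$ such that, near $0$,

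$$\phi_{\tilde G}=\min\{\phi^1,\dots,\phi^q\},$$

where the $\phi^i$ are strictly convex and vanish at $0$. The $q$ sets $\{x\in E\mid\phi^i(x)<0\}$ have no common point, but every proper subfamily has common points arbitrarily near $0$.

**Proof.** Write $(y,z)$ for $(y_1,y_2)$. By (3), we can choose distinct points $y^1,\dots,y^q\in S_1(0)$ and, for each $i$, finitely many distinct $z^{ij}\in S_2(0,y^i)$ with the following property. Put $(a_{ij},b_{ij},c_{ij})=DG(0,y^i,z^{ij})$ and

$$V_i=\Big\{\sum_j\mu_ja_{ij}\ \Big|\ \mu\ge0,\ \sum_j\mu_j=1,\ \sum_j\mu_jb_{ij}\in T_1^*(y^i)\Big\}.\tag{6}$$

Then each $V_i$ is nonempty, and $\operatorname{conv}\bigcup V_i$ contains a vector vanishing on $E$. Let $q$ be minimal.

Fix smooth local coordinates $\eta$ at $y^i$ and $\zeta$ at $z^{ij}$, tangent to the identity, in which the index sets coincide with their tangent cones. On these cones, $c_{ij}\zeta\le0$ by maximality, and $\max_jb_{ij}\eta\ge0$ because $V_i\ne\varnothing$.

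*Step 1.* In the ball of radius $\rho$ around $(0,y^i,z^{ij})$, use a rescaled cutoff function to interpolate between $G$ and $a_{ij}x+b_{ij}\eta+c_{ij}\zeta$. The resulting function $G_1$ equals this linear function near the center, and $G_1\to G$ in $C^1$ as $\rho\to0$. We still have $G_1(0,y^i,\cdot)\le0$ on $Y_2$.

Fix a smooth function $\kappa(y,z)$ which, for $y$ in the coordinate ball around $y^i$, is independent of $y$, is nonnegative, and vanishes exactly at the points $z^{ij}$. Put $G_2=G_1-\epsilon\kappa$, with a fixed cutoff in $x$, and let $\Psi=\max_{z\in Y_2}G_2$. For $(x,y)$ near $(0,y^i)$, all maximizers are near the points $z^{ij}$. Therefore,

$$\Psi(x,y)=\max_j(a_{ij}x+b_{ij}\eta)\qquad\text{near }(0,y^i).\tag{7}$$

*Step 2.* We now make the $y^i$ the only minimizers. Let $\gamma>0$ be given. Evaluating $G_2$ at the points $z^{ij}$ and using Taylor's formula for $G$, we find $r\in(0,1)$, independent of $\rho$ and $\epsilon$, such that

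$$\Psi(0,y)\ge-\gamma|\eta|\qquad\text{for }y\in Y_1,\ |\eta|\le r.$$

Choose $\rho,\epsilon$ so that $\|G_2-G\|_{C^1}\le\gamma r$. Let $t(y)=|\eta|$ in the balls $|\eta|\le r$, and $t(y)=r$ elsewhere. Since $\phi_G(0)=0$, we get $\Psi(0,y)\ge-\gamma t(y)$ on all of $Y_1$. By (7), there is $r'\in(0,r/2)$ such that $\Psi(0,y)\ge0$ if $y\in Y_1$ and $t(y)\le r'$.

Choose a $C^1$-function $\beta$ on $[0,r]$ with $0\le\beta'\le2\gamma$ which equals $\alpha t^2$ near $0$ for some $\alpha>0$, is constant near $r$, and satisfies $\beta(t)>\gamma t$ for $t\ge r'$. Put

$$\tilde G=G_2+\beta(t(y))+\gamma|x|^2,$$

again with a fixed cutoff in $x$. Its $C^1$-distance from $G$ is $O(\gamma)$. On $Y_1$, the function $\max_z\tilde G(0,\cdot,z)$ is positive except at the $y^i$, where it vanishes. Hence, near $0$, we have $\phi_{\tilde G}=\min_i\phi^i$ with

$$\phi^i(x)=\gamma|x|^2+\min\Big\{\max_j(a_{ij}x+b_{ij}\eta)+\alpha|\eta|^2\ \Big|\ \eta\in T_1(y^i),\ |\eta|\le r''\Big\},\tag{8}$$

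for a small $r''>0$.

*Step 3.* The functions (8) are strictly convex, $\phi^i(0)=0$, and convex subdifferential calculus gives $\partial\phi^i(0)=V_i$. Thus some convex combination of the $\phi^i$ is nonnegative on $E$, and the $q$ sets have no common point. For a proper subfamily, minimality of $q$ and separation give $h\in E$ with $ah<0$ on all the corresponding $V_i$. The points $th$, for small $t>0$, lie in all sets of that subfamily. □

**Proof of Theorem 2.2.** Sufficiency is Theorem 2.1(a). For necessity, we may assume $k=2$, adding a one-point index set if needed.

Let $\mathcal O$ be an open neighborhood of $(H,G)$ as in Definition 2.2. By Theorem 2.1, one of its feasible sets is a compact topological manifold with boundary, of dimension $d=n-m$. Hence all of them are. Suppose that QMFCQ fails at a feasible point, which we take as the origin. As in Step 1 above, a small perturbation makes $H$ linear near $0$ without changing $DH(0)$. Put $E=\operatorname{Ker}DH(0)$.

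*Case 1: $\operatorname{rank}DH(0)<m$.* Add a small bump function of $x$ to $G$, so that $\phi_G(0)>0$. The feasible set then contains an open subset of $E$. This is impossible, since $\dim E>d$.

*Case 2: $\operatorname{rank}DH(0)=m$.* Now $\phi_G(0)=0$, and some element of $\Lambda_G(0)$ vanishes on $E$. Apply Lemma 3.4 to $G$ if the prefix is $\forall\exists$, and to $-G$ otherwise. We obtain data in $\mathcal O$ whose feasible set $\tilde M$ is, near $0$, the subset $\{\phi\ge0\}$, respectively $\{\phi\le0\}$, of $E$, where $\phi=\min_i\phi^i$. By invariance of domain, the boundary of the manifold $\tilde M$ agrees near $0$ with its topological boundary in $E$.

First, $0$ is not an interior point of $\tilde M$ in $E$. Otherwise, subtract from $\tilde G$ a small bump function of $x$, positive at $0$ and supported in a ball whose trace on $E$ lies in the interior of $\tilde M$. The new feasible set omits $0$. Its boundary is the disjoint union of the boundary of $\tilde M$ and a nonempty compact set. It therefore has more boundary components than $\tilde M$, contradicting the choice of $\mathcal O$.

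Let $B_r$ be the open ball of radius $r$ around $0$ in $E$, and put $\Omega_r=B_r\cap\{\phi<0\}$. For small $r$, the set $\Omega_r$ is a union of $q$ open convex sets whose nerve is the boundary of a $(q-1)$-simplex. By the Mayer–Vietoris sequence,

$$H_{q-1}(B_r,\Omega_r)\cong\tilde H_{q-2}(\Omega_r)\cong\mathbb Z,$$

and the inclusions for $r<R$ induce isomorphisms. (For $q=1$, $\Omega_r$ is empty and $\tilde H_{-1}(\varnothing)=\mathbb Z$.) Since $0$ is a boundary point of the manifold $\tilde M$, there are small $r<R$ and an open subset $U$ of $E$ such that $B_r\subset U\subset B_R$ and $U\cap\tilde M$ is homeomorphic with a closed half-space.

*Case 2a: prefix $\forall\exists$.* A closed half-space has trivial cohomology with compact supports. Alexander duality (Ref. 13, Section 6.9) gives

$$H_{q-1}(U,U\setminus\tilde M)\cong H_c^{d-q+1}(U\cap\tilde M)=0.$$

The isomorphism $H_{q-1}(B_r,\Omega_r)\to H_{q-1}(B_R,\Omega_R)$ factors through this group, a contradiction.

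*Case 2b: prefix $\exists\forall$.* If $x\ne0$ and $\phi(x)=0$, strict convexity gives $\phi(tx)>0$ for $t>1$. So $\Omega_R$ is exactly the interior of $\tilde M$ within $B_R$, and $U\cap\Omega_R$ is homeomorphic with an open half-space. The inclusion $\Omega_r\subset\Omega_R$ factors through this contractible set, again a contradiction. □

**Proof of Corollary 2.1.** Under QMFCQ, $M[G]$ is the closure of $\{\phi_G>0\}$. By (4), it is then the closure of $M_{\rm GSIP}$. The same holds for nearby data, so Theorem 2.1 gives sufficiency.

Conversely, if the closures have constant homeomorphism type, they are all compact $n$-manifolds with boundary. If QMFCQ fails at $0$, apply Lemma 3.4 with $E=\mathbb R^n$. Every small $x\ne0$ with $\phi(x)\ge0$ is a limit of points $tx$, $t>1$, at which $\phi>0$. So, unless $0$ is isolated in $\{\phi\ge0\}$, the closure coincides with $\{\phi\ge0\}$ near $0$, and the argument of Case 2 applies to it. If $0$ is isolated in $\{\phi\ge0\}$, the closure, being an $n$-manifold, has no point near $0$. Adding a small bump function then increases its number of components. □

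We turn to three blocks. Let $h_P(\xi)=\max_{p\in P}p\cdot\xi$ denote the support function of a polytope $P$, and let $S$ be the unit sphere of $\mathbb R^n$.

**Lemma 3.5.** Let $P\subset\mathbb R^d$ be a rational polytope with nonempty interior and $N$ facets. One can compute rational matrices $A,B$ such that $[\mathbf 1\,|\,A\,|\,B]$ is a nonsingular $N\times N$ matrix and

$$h_P(\xi)=\min_{z\in\mathbb R^{N-d-1}}\max_i\,(A\xi+Bz)_i,\qquad \max_i(Bz)_i>0\ \text{ for }z\neq0.\tag{9}$$

**Proof.** Write $P=\{p\mid l(p)\ge0\}$ with an affine map $l:\mathbb R^d\to\mathbb R^N$. Since $P$ is bounded, we can scale its components so that their sum is identically one. The image of $l$ spans a subspace of dimension $d+1$. Let the columns of $B$ be a basis of its orthogonal complement, and choose $A$ with $A^Tl(p)=p$.

The points $\mu$ of the standard simplex with $B^T\mu=0$ form the set $l(P)$. So linear programming duality gives the formula for $h_P$. For interior $p$, the positive vector $l(p)$ is orthogonal to $Bz$, which gives the inequality. Finally, if $t\mathbf 1+A\xi+Bz=0$, then $t+p\cdot\xi=0$ for all $p$. Hence $t$, $\xi$, and $z$ vanish. □

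Write $x=(u,v)\in\mathbb R^2\times\mathbb R^{n-2}$.

**Lemma 3.6.** Let $K$ and $n$ be as in Theorem 2.3. One can compute rational polytopes $P\subset\mathbb R^n$ and $P'\subset\mathbb R^2$ with nonempty interiors, and rational $\delta,\lambda_0>0$, with the following properties. The origin is interior to $P'$, and $P$ projects onto $(1+\delta)P'$. For every row vector $\lambda$ with $|\lambda|\le\lambda_0$, the positively homogeneous function

$$\psi_\lambda(x)=\min_{\hat u\in\mathbb R^2}\big[h_P(\hat u,v)-h_{P'}(\hat u-u)\big]-\lambda x\tag{10}$$

takes both signs. With $\Sigma=S\cap\{\psi_\lambda=0\}$:

(i) $S\cap\{\psi_\lambda\ge0\}$ is homotopy equivalent to $K$;

(ii) if $\Sigma$ is homotopy equivalent to $S^{n-2}$, then $K$ is contractible;

(iii) if $K$ is contractible, then $\Sigma$ is simply connected.

**Proof.** *Step 1.* In a cyclic polytope of dimension $n-2\ge2\ell+2$, any $\ell+1$ vertices span a face. So $K$ is a proper subcomplex of the boundary of a rational cyclic polytope $\Pi$, and we place the origin in the interior of $\Pi$. Subdivide $\partial\Pi$ barycentrically; $K$ becomes a full subcomplex. Let $f(v)$ be linear on the cone over each simplex, equal to $1$ at the vertices lying in $K$, and equal to $-1$ at the other vertices.

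For a maximal cone $\tau$, let $f_\tau$ be the linear function which agrees with $f$ on $\tau$, and let $n_{\tau,1},\dots,n_{\tau,n-2}$ be the linear coordinates given by its generators. Since $f$ is Lipschitz, for large $R$ the function

$$f_\tau+R\max\{0,-n_{\tau,1},\dots,-n_{\tau,n-2}\}$$

majorizes $f$, with equality on $\tau$. It is the support function of a full-dimensional simplex $C_\tau$. Thus $f=\min_\tau h_{C_\tau}$.

*Step 2.* Assign to the cones $\tau$ distinct rational points of the unit circle in the open first quadrant, together with their three rotations by multiples of a right angle. Let $P'$ be the convex hull of all these points. For a vertex $q$ of $P'$ assigned to $\tau$, put $C_q=C_\tau$, and let $c_q$ be its barycenter. Let $P$ be the convex hull of the sets $\{q\}\times C_q$ and the points $((1+\delta)q,c_q)$.

For small $\delta$, the fiber of $P$ over $q$ is exactly $C_q$. Indeed, write a point of this fiber as a convex combination with weight $\alpha$ on $((1+\delta)q,c_q)$ and total weight $\alpha'$ on generators belonging to other vertices. Taking the scalar product of the first component with $q$ gives $\alpha'=O(\delta)\alpha$. So the second component is a convex combination of a point of $C_q$ and a point within $O(\delta)$ of $c_q$.

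Linear programming duality now gives $\min_{\hat u}[h_P(\hat u,v)-q\cdot\hat u]=h_{C_q}(v)$. Writing $-h_{P'}$ as a minimum over the vertices and exchanging the minima, as in Toland's duality (Ref. 14), we obtain

$$\psi_\lambda(u,v)=\min_q\big[q\cdot u+h_{C_q}(v)\big]-\lambda x.\tag{11}$$

Choose $\lambda_0\le1/5$ so small that $\omega(v):=\psi_\lambda(0,v)$ has the same sign as $f$ at each vertex of the subdivision. By (11), $\psi_\lambda$ is concave in $u$. For each $\tau$, one of its four vertices satisfies $q\cdot u\le-|u|/\sqrt2$. Hence

$$\psi_\lambda(u,v)\le\omega(v)-|u|/2.$$

*Step 3.* Put $L=\{v\in\partial\Pi\mid\omega(v)\ge0\}$. Each simplex is the join of its positive and negative vertices, and the positive ones span a simplex of $K$. Moving along the join lines retracts $L$ by deformation onto $K$.

For $v\in L$, the function $\psi_\lambda(\cdot,v)$ decreases strictly on each ray from $u=0$ and has exactly one zero there. This zero is at $u=0$ precisely when $\omega(v)=0$. Rescaling the rays identifies $S\cap\{\psi_\lambda\ge0\}$ and $\Sigma$ with the polyhedra

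$$\{(u,v)\mid v\in L,\ |u_1|+|u_2|\le\omega(v)\},\qquad\{(u,v)\mid v\in L,\ |u_1|+|u_2|=\omega(v)\}.$$

This proves (i).

The map $v\mapsto((\omega(v),0),v)$ makes $L$ a retract of $\Sigma$. If $\Sigma$ is homotopy equivalent to $S^{n-2}$, this map is null-homotopic, because $\dim L=n-3$. Then $L$ is contractible, which proves (ii).

The halves $\{u_2\ge0\}$ and $\{u_2\le0\}$ of $\Sigma$ are each homotopy equivalent to $L$. Their intersection consists of two copies of $L$, glued along the nonempty set $\{\omega=0\}$. If $L$ is contractible, van Kampen's theorem gives (iii). □

**Proof of Theorem 2.3.**

*Step 1: Linear forms.* Let $(A,B)$ and $(A',B')$ be the matrices of Lemma 3.5 for $P$ and $P'$, with $N$ and $N'$ rows. With $y=(t,\hat u,\hat y)\in\mathbb R\times\mathbb R^2\times\mathbb R^{N-n-1}$ and $z\in\mathbb R^{N'-3}$, define

$$\begin{aligned}g_i(x,y)&=2t+2\big(A(\hat u,v)+B\hat y\big)_i-\lambda x,&&i=1,\dots,N,\\ g'_j(x,y,z)&=-2t-2\big(A'(\hat u-u)+B'z\big)_j-\lambda x,&&j=1,\dots,N'.\end{aligned}\tag{12}$$

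The vector $\lambda$ is chosen in Step 2. These are $N+N'$ linear forms in $N+N'-1$ variables.

The forms all take the same value only at the origin. Indeed, if their common value is $c-\lambda x$, the nonsingularity in Lemma 3.5 gives $2t=c$, $\hat u=0$, $v=0$, $\hat y=0$ from the first group. It gives $2t=-c$, $\hat u=u$, $z=0$ from the second.

Put $F(x,y)=\max\{\max_ig_i,\ \max_z\min_jg_j'\}$. By (9), minimization over $\hat y$, $t$, and $\hat u$ in turn gives $\min_yF(x,y)=\psi_\lambda(x)$. Further, $F(0,y)\ge\delta h_{P'}(\hat u)$. So $F(0,y)\le0$ forces $\hat u=0$, and then $t=0$ and $\hat y=0$ by (9). By homogeneity, there are $C\ge1$ and $\kappa>0$, independent of $\lambda$, such that

$$\min_jg'_j\le C|(x,y)|-\kappa|z|,\qquad F(x,y)\ge\kappa|y|-C|x|.\tag{13}$$

We take $C$ larger than the norms of all the forms. Comparison with $z=0$ and with $y=0$ shows that optimal points satisfy

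$$|z|\le C_1|(x,y)|,\qquad|y|\le C_1|x|.\tag{14}$$

Fix $C_1$ so large that (14) also holds after adding to the forms functions which vanish at the origin and have a sufficiently small Lipschitz constant $\eta$. This is possible because the first bound follows as before, so that $F$ changes by at most $O(\eta)|(x,y)|$, and then the second bound follows from (13).

*Step 2: Index sets and choice of $\lambda$.* Let $\mathcal B$ be the closed ball $|x|\le C+2$. Let $Y_1$ and $Z$ be centered cubes in $y$-space and $z$-space, with half-widths

$$R_1>C_1(C+2)+1,\qquad R_2>C_1\operatorname{diam}(\mathcal B\times Y_1)+1.$$

For $x\in\mathcal B$, the bounds (14) keep optimal points at distance more than one from the boundaries. They remain valid when $y$ and $z$ are restricted to these cubes, or to translates of them by vectors of length less than one.

By a *system* we mean a tuple $(G_i(x,y),G'_j(x,y,z))$ of $C^1$-functions, with marginal function

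$$\min_{y\in Y_1}\max\Big\{\max_iG_i,\ \max_{z\in Z}\min_jG'_j\Big\}.\tag{15}$$

For the prefix $\exists\forall\exists$, interchange min and max. A system is a special case of (1): the second index set is $\{1,\dots,N\}\sqcup Z$, and after a choice $i$ only one value of $j$ is allowed to be active. So Lemmas 3.1 and 3.3 apply to systems.

Put $\sigma=\sigma_1$. On $\mathcal B$, the linear system $(\sigma g_i,\sigma g'_j)$ has the marginal function $\psi:=\sigma\psi_\lambda$. Denote its set (3) by $\Gamma(x)$. Optimal points are interior and scale with $x$, so $\Gamma$ is constant along rays. Since the gradients of the forms are constant, (3) shows that $\Gamma$ takes only finitely many values. In (5), the weighted derivatives with respect to $y$ and $z$ vanish at every node. Linearity therefore gives

$$ax=\psi(x)\qquad\text{for all }a\in\Gamma(x).\tag{16}$$

For $x\ne0$, the set $\Gamma(x)$ thus lies in a hyperplane, and the union of these sets is nowhere dense. Changing $\lambda$ leaves the optimal points unchanged and translates $\Gamma$. Hence we can choose a rational $\lambda$, $|\lambda|\le\lambda_0$, with

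$$0\notin\Gamma(\theta)\qquad\text{for all }\theta\in S.\tag{17}$$

*Step 3: The polynomial.* Let $s=(s_0,\dots,s_N)$ and $w=(w_1,\dots,w_{N'})$ range over standard simplices. Let $Y_2$ be the product of the first simplex with $Z$, and let $Y_3$ be the second simplex. Define $G=\sigma g-|x|^2$, where

$$g=s_0\sum_jw_jg'_j+\sum_{i=1}^Ns_i\Big(g_i+1-w_1-\sum_l(z_l+R_2)\Big)+R_3(1-|w|^2)-R_4(1-|s|^2).\tag{18}$$

Each point $w$ of a standard simplex is within $\ell_1$-distance $2(1-|w|^2)$ of a vertex. Choose $R_3$ and $R_4$ larger than twice the $\ell_1$-Lipschitz constant on $\mathcal B\times Y$ of the first two terms of (18), with a margin of one. Then, for $x\in\mathcal B$ and every $\tilde G$ sufficiently $C^1$-close to $G$, the optimal $w$ is a vertex, and so is the optimal $s$. If $s_i=1$ with $i\ge1$, then $w_1=1$, and the optimal $z$ is the corner $(-R_2,\dots,-R_2)$.

Consequently, on $\mathcal B$, $\phi_{\tilde G}$ is the marginal function of a system of restrictions of $\tilde G$. This system is $C^1$-close to

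$$(\sigma g_i-|x|^2,\ \sigma g'_j-|x|^2),$$

which we again denote by $G$. Replacing $Y_3$ by its vertex set changes nothing here.

For both the polynomial and the system, $\phi_G(0)=0$, and hence $\phi_G(x)\le C|x|-|x|^2$ on $\mathbb R^n$. So all feasible sets of uniformly close data lie in the ball $|x|<C+1/2$. It therefore suffices to study systems. On $\mathcal B$,

$$\phi_G(x)=\psi(x)-|x|^2,\qquad\Lambda_G(x)=\Gamma(x)-2x^T.\tag{19}$$

All choices made so far are effective. Each is either explicit, or the choice of rational parameters satisfying a first-order condition over the reals, which can be found by search using Tarski's decision procedure (Ref. 15).

*Step 4: Perturbed systems near the origin.* By Step 1 and the inverse function theorem, each system $\tilde G$ near $G$ has a unique point $(x^*,y^*,z^*)$ near the origin at which all its members take the same value. Call this value $\varepsilon(\tilde G)$. The point and the value depend continuously on $\tilde G$ and vanish for $\tilde G=G$. We claim:

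(a) $\phi_{\tilde G}(x^*)=\varepsilon(\tilde G)$.

(b) Let $G^\nu\to G$, $0\ne x^\nu\to0$, and $x^\nu/|x^\nu|\to\theta$. Then

$$\frac{\phi_{G^\nu}(x^*_\nu+x^\nu)-\varepsilon(G^\nu)}{|x^\nu|}\to\psi(\theta),$$

and every sequence $a^\nu\in\Lambda_{G^\nu}(x_\nu^*+x^\nu)$ accumulates only in $\Gamma(\theta)$.

To see this, move the origin to $(x^*,y^*,z^*)$ and subtract $\varepsilon$. For small $x$, the members of the system then differ from the linear forms by functions which vanish at the origin and have small Lipschitz constant. So (14) holds, and $x=0$ gives (a).

For (b), put $\rho=|x^\nu|$. By (14), the optimal choices at $x^\nu$ are unchanged if the cubes are replaced by $\rho Y_1$ and $\rho Z$, and they are interior in both cases. The rescaled systems $\rho^{-1}G^\nu(\rho x,\rho y,\rho z)$ converge in $C^1$ to the linear system. Now (b) follows from Lemma 3.1(i).

It follows that, for $\tilde G$ near $G$, QMFCQ holds at every feasible point other than $x^*$. Otherwise, we find $G^\nu\to G$ and zeros $x^*_\nu+x^\nu$ of $\phi_{G^\nu}$, with $x^\nu\neq0$, at which $0\in\Lambda_{G^\nu}$. We may assume $x^\nu\to x$. If $x=0$, then (b) contradicts (17). If $x\ne0$, then $\phi_G(x)=0$ and $0\in\Lambda_G(x)$. But (16) and (19) give $ax=-|x|^2$ for all $a\in\Lambda_G(x)$.

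*Step 5: For $\tilde G$ near $G$, the set $M[\tilde G]$ is homeomorphic with $M[G+\varepsilon(\tilde G)]$.*

*Case 1: $\varepsilon(\tilde G)\ne0$.* For $0\le t\le1$, put

$$G^t=(1-t)\tilde G+tG+c(t),\qquad c(t)=\varepsilon(\tilde G)-\varepsilon\big((1-t)\tilde G+tG\big).$$

This path joins $\tilde G$ to $G+\varepsilon(\tilde G)$, stays near $G$, and satisfies $\varepsilon(G^t)=\varepsilon(\tilde G)\ne0$. By Step 4, QMFCQ holds on every $M[G^t]$. By Lemma 3.3, the homeomorphism type is constant along the path.

*Case 2: $\varepsilon(\tilde G)=0$.* At a zero $\theta\in S$ of $\psi$, relations (16) and (17) give a vector tangent to $S$ on which all of $\Gamma(\theta)$ is positive. A partition of unity yields a smooth tangent field $\zeta$ on $S$ and numbers $c>0$, $\delta_0\in(0,1)$ with

$$a\zeta(\theta)\ge c\qquad\text{for }a\in\Gamma(\theta),\ |\psi(\theta)|\le3\delta_0.\tag{20}$$

Let $\chi:[0,\infty)\to[0,1]$ be smooth, equal to one for $r\le\delta_0$ and to zero for $r\ge2\delta_0$. For $x=r\theta\ne0$, put

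$$\xi(x)=\chi(r)\,r\,\zeta(\theta)-(1-\chi(r))\,x,\qquad f_0(x)=\psi(\theta)-r,\qquad f_1(x)=\phi_{\tilde G}(x^*+x).$$

Since $|\xi|=O(r)$, the field $\xi$ is complete on $\mathbb R^n\setminus\{0\}$. Where $|f_0|<\delta_0/2$, the function $f_0$ increases along $\xi$ at rate at least $\chi c+(1-\chi)r\ge\min\{c,\delta_0\}$. There, for $a\in\Lambda_G(x)$, we also have

$$a\xi(x)\ge\chi rc+(1-\chi)\,r\,(2r-\psi(\theta))\ge r\min\{c,\delta_0/2\}.$$

For $\tilde G$ sufficiently near $G$, it follows that

$$|f_1-rf_0|<r\delta_0/4\quad\text{for }0<r\le C+1,$$

$$a\xi(x)>0\quad\text{for }a\in\Lambda_{\tilde G}(x^*+x),\ |f_0(x)|\le\delta_0/4.$$

Indeed, a sequence of counterexamples would contradict Lemma 3.1(i) if the points $x$ stay away from $0$, and Step 4(b) if they tend to $0$. For $r\ge C+1$, both $f_0$ and $f_1$ are negative.

Lemma 3.2 now applies on $\mathbb R^n\setminus\{0\}$ with $\delta=\delta_0/4$. The resulting homeomorphism changes $|x|$ by a bounded factor, so it extends to the origin. It maps $M[G]$ onto $M[\tilde G]-x^*$.

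Conversely, a small constant $\varepsilon$, cut off outside $\mathcal B$, is an admissible perturbation of the polynomial $G$. Thus $M[G]$ is stable if and only if the sets

$$M[G+\varepsilon]=\{r\theta\mid r\ge0,\ \theta\in S,\ r^2-r\psi(\theta)\le\varepsilon\}\tag{21}$$

are homeomorphic for all small $|\varepsilon|$.

*Step 6: The sets (21).* By (20) and Lemma 3.2, the set $S\cap\{|\psi|\le\delta_0\}$ is a product $\Sigma\times[-\delta_0,\delta_0]$. As in Theorem 2.1(a), $\Sigma$ is a closed $(n-2)$-manifold and bounds both $S\cap\{\psi\ge0\}$ and $S\cap\{\psi\le0\}$. Put $W=S\cap\{\psi>0\}$. Solving (21) for $r$ gives three cases.

- For $\varepsilon>0$, the set is the region under the graph of a positive continuous function on $S$, hence a closed $n$-ball.
- For $\varepsilon=0$, it is the one-point compactification of $W\times(0,1]$.
- For $\varepsilon<0$, it is homeomorphic with $\{(\theta,t)\mid\psi(\theta)\ge2\sqrt{|\varepsilon|},\ t^2\le\psi(\theta)^2-4|\varepsilon|\}$.

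Suppose that $K$ is contractible. By Lemma 3.6(i), $\Sigma$ bounds a compact contractible manifold, so it is a homology sphere. By Lemma 3.6(iii), it is simply connected. A closed topological manifold of dimension at least five with the homotopy type of a sphere is a sphere (Ref. 16), so $\Sigma$ is homeomorphic with $S^{n-2}$.

A bicollared $(n-2)$-sphere divides $S^{n-1}$ into two closed balls (Ref. 17). Hence, for small $c\ge0$, the set $S\cap\{\psi\ge c\}$ is a closed $(n-1)$-ball with boundary $S\cap\{\psi=c\}$. In particular, $W$ is homeomorphic with $\mathbb R^{n-1}$. All three sets in the list are then closed $n$-balls, and $M[G]$ is stable.

Suppose, conversely, that $M[G]$ is stable. Then it is a closed $n$-ball, and $W\times(0,1]$ is a ball with one point removed. Its boundary $W$ is therefore homeomorphic with $S^{n-1}$ or $\mathbb R^{n-1}$. Since $\psi$ takes both signs, $W$ is not compact, so it is homeomorphic with $\mathbb R^{n-1}$.

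The collars $\Sigma\times(0,c)$ form a basis of neighborhoods of infinity in $W$, and their inclusions are homotopy equivalences. Interleaving them with complements of balls in $\mathbb R^{n-1}$ shows that $\Sigma$ is homotopy equivalent to $S^{n-2}$. By Lemma 3.6(ii), $K$ is contractible. □

**Remark 3.2.** For the prefix $\forall\exists\forall$, Step 6 and Lemma 3.6(i) show that $M[G+\varepsilon]$ is a ball for small $\varepsilon>0$ and is homotopy equivalent to $K$ for small $\varepsilon<0$. By Step 5, this transition persists under perturbation. So a generic passage through a single violation of QMFCQ need not be the attachment of one cell, as it is in Refs. 1 and 7.

**Proof of Theorem 2.4.**

*Part (a).* Tangent cones, the functions (2), and, by Carathéodory's theorem, the sets (3) are definable by first-order formulas which can be computed from the data. So the validity of QMFCQ on $M[H,G]$ is decidable (Ref. 15). Apply Theorem 2.2.

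*Part (b).* By Novikov's theorem, no algorithm decides whether a finite simplicial complex of dimension at most five is contractible; see Ref. 18, Section 10, and Ref. 19, Appendix. Theorem 2.3 with $\ell=5$ reduces this problem to stability, for every $n\ge14$ and either prefix of length three. Longer prefixes are obtained by appending one-point index sets. □
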